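# LINK-PROOF ALLOCATIONS FOR ORDINAL OPTIMIZATION WITH GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given finitely many stochastic systems described by feature vectors, we consider selecting the best one by fitting a generalized linear model whose link may be wrong. We call a sampling allocation link-proof if maximum likelihood selects correctly in the limit under every increasing true link. We show that this holds exactly when, for each edge of the feature polytope, the sampling centroids of the lines parallel to that edge lie in a common transversal hyperplane. The rate function for false selection then has a closed form. When every system can be the best, equal allocation is link-proof exactly for affine images of orbits of finite reflection groups. Our main result determines when a finitely supported link-proof allocation exists, if auxiliary feature vectors may be sampled. It exists if and only if the edge directions are algebraic up to a linear change of coordinates. Rational features therefore always admit one, whereas some sets of four systems admit none.

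## 1 INTRODUCTION

Given a finite collection of systems and a sampling budget, ordinal optimization seeks the system with the largest mean. When each mean is an increasing function of a linear index of known features, a generalized linear model (GLM) lets every sample inform every comparison. The identity of the best system does not depend on this increasing function, called the link. The maximum likelihood estimator (MLE) does depend on it, and the link is usually chosen for convenience.

Ahn and Shin (2020) approximate the rate function for false selection in this model and derive a tractable allocation from it. They also report experiments in which a wrong link does little harm when the top two systems are close. Their observation prompts the question of this paper: *which allocations make a wrong link harmless, and when does such an allocation exist?*

Our starting point is a geometric balance condition, which we prove necessary and sufficient (Theorem 1). For equal allocation on the vertices of a polytope, it forces reflection symmetry (Theorem 2). One might therefore expect link-proof allocations to exist only for very symmetric features. Our main contribution is to show that, once weights and sampling points can be chosen freely, the only obstruction is arithmetic (Theorem 3).

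Most work on selection with a GLM takes the link as known; see, e.g., Kazerouni and Wein (2019). Ahn et al. (2025) address misspecified features by changing the sequential sampling rule. Kang et al. (2026) minimize regret under an unknown link, using features drawn from a continuous density.

The closest results concern regression under link violation. Li and Duan (1989) show that a misspecified fit recovers the direction of the parameter when the features have linear conditional means given the index. Requiring this for every index forces elliptical symmetry (Eaton 1986), which excludes finite designs in two or more dimensions. Cook and Nachtsheim (1994) approximate the condition by reweighting. Zhao (2026) realizes it on prescribed sets of index directions, with distributions that have Gaussian projections. Magdon-Ismail and Sill (2008) show that least squares finds the directions of monotonicity for independent inputs and for a class containing the Gaussian. Blandhol et al. (2022) use a linear conditional mean to characterize sign preservation for one coefficient, with unrestricted covariate effects. The sufficiency half of Theorem 1 uses the covariance argument common to this literature. To our knowledge, the existence of exact finite designs for an arbitrary finite family of comparisons has not been determined before.

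Section 2 sets up the problem, and Section 3 characterizes link-proof allocations. Section 4 settles their existence. Section 5 works through examples, and Section 6 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

There are $k$ systems with distinct feature vectors $x_1,\dots,x_k$ that affinely span $\mathbb R^d$. Let $P$ be their convex hull. Let $\mathcal E$ be the set of *edge vectors* $x_i-x_j$, where $x_i$ and $x_j$ are adjacent vertices of $P$.

The decision maker fits a natural exponential family whose cumulant function $A$ is finite on $\mathbb R$, with $\ddot A>0$ and canonical link $g=\dot A$. Linear, logistic and Poisson regression are examples. The true mean at $x$ is
$$h(\kappa(x)),\qquad \kappa(x)=\theta_0+\theta'x,$$
where the *true link* $h:\mathbb R\to g(\mathbb R)$ is strictly increasing and unknown. We consider parameters for which a unique system maximizes $\theta'x_i$.

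An *allocation* $\alpha$ is a finitely supported probability distribution whose support affinely spans $\mathbb R^d$. The support may contain *auxiliary* points that are not candidates for selection, as is often possible in simulation. Out of a budget $T$, point $x$ receives $\alpha(x)T+o(T)$ i.i.d. samples with average $\bar Y(x)$, independently across points. The estimator $(\hat\theta_0,\hat\theta)$ maximizes
$$\sum_x\alpha(x)\{\bar Y(x)(\beta_0+\beta'x)-A(\beta_0+\beta'x)\},$$
so it is the MLE up to rounding of sample sizes. It satisfies
$$\sum_x\alpha(x)f(x)\{\bar Y(x)-g(\hat\theta_0+\hat\theta'x)\}=0\quad\text{for every affine }f.\tag{1}$$
When all $\bar Y(x)$ lie in $g(\mathbb R)$, the objective is strictly concave and tends to $-\infty$ at infinity. The estimator then exists and depends smoothly on $\bar Y$. When it does not exist, we use weighted least squares, that is, (1) with the identity in place of $g$.

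*False selection* (FS) occurs unless the best system is the unique maximizer of $\hat\theta'x_i$. We call $\alpha$ *link-proof* if $\mathsf P(\mathrm{FS})\to0$ as $T\to\infty$ for every true link, every parameter, and all sampling distributions with the stated means.

### 2.2 Geometric Preliminaries

A vertex $x_i$ uniquely maximizes $\beta'x$ over $P$ if and only if
$$\beta'(x_i-x_j)>0\quad\text{for every vertex }x_j\text{ adjacent to }x_i.\tag{2}$$

Fix a nonzero vector $e$. Each line $L$ parallel to $e$ with $\alpha(L)>0$ has a centroid
$$c_L=\frac1{\alpha(L)}\sum_{x\in L}\alpha(x)x.$$
We say that $\alpha$ is *balanced along $e$* if these centroids lie in one hyperplane not parallel to $e$. Equivalently, there is an affine function $\ell_e$ with $\ell_e(x+te)=\ell_e(x)+t$ and
$$\sum_{x\in L}\alpha(x)\ell_e(x)=0\quad\text{for every line }L\text{ parallel to }e.\tag{3}$$
In that case $x=c_L+\ell_e(x)e$ for $x\in L$. Balance is invariant under affine changes of coordinates.

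Let $\bar x$ and $\Sigma$ be the mean and covariance of $\alpha$, and put $v_e=\sum_x\alpha(x)\ell_e(x)^2>0$. By (3), $\ell_e(\bar x)=0$ and $\sum_x\alpha(x)\ell_e(x)x=v_ee$. Hence
$$\ell_e(x)=v_e\,(x-\bar x)'\Sigma^{-1}e.\tag{4}$$

## 3 CHARACTERIZATION OF LINK-PROOF ALLOCATIONS

We first show that balance reduces a fitted comparison to a linear statistic.

**Lemma 1** (Sign preservation) If $\alpha$ is balanced along $e$, then $\hat\theta'e$ has the sign of $S_e=\sum_x\alpha(x)\ell_e(x)\bar Y(x)$, and $\mathsf E S_e$ has the sign of $\theta'e$.

*Proof of Lemma 1.* Let $\phi$ be strictly increasing and $f(x)=\beta_0+\beta'x$. By (3),
$$\sum_x\alpha(x)\ell_e(x)\phi(f(x))=\sum_L\sum_{x\in L}\alpha(x)\ell_e(x)\big\{\phi(f(c_L)+\ell_e(x)\beta'e)-\phi(f(c_L))\big\}.$$
The right side has the sign of $\beta'e$. Taking $\phi=h$ gives the second claim. Taking $\phi$ to be the fitted link and applying (1) to $\ell_e$ gives the first. □

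**Theorem 1** (Balance criterion) An allocation is link-proof if and only if it is balanced along every $e\in\mathcal E$. If it is not, there is a smooth compactly supported $\psi$ such that, for every small $\delta>0$, $\mathsf P(\mathrm{FS})\to1$ under the link $g+\delta\psi$ and some parameter.

*Proof of Theorem 1.* Sufficiency follows from Lemma 1, (2) and the law of large numbers. For necessity, suppose that balance fails along the edge vector $e=x_1-x_2$.

*Step 1.* We construct the perturbation. The vectors $\bar\theta$ whose maximizing face in $P$ is exactly this edge form a nonempty open subset of $e^\perp$. Choose one for which the numbers $\bar\theta'c_L$ are distinct.

Put $w(x)=\dot g(\bar\theta'x)$ and $t(x)=e'x/|e|^2$. Let $r$ be the residual of $t$ after regression, with weights $\alpha w$, on the affine functions that are constant along $e$. Then $r(x+se)=r(x)+s$. With $v=\sum\alpha wr^2>0$, orthogonality of the residual gives
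$$\sum_x\alpha(x)w(x)r(x)(\beta_0+\beta'x)=v\,\beta'e\quad\text{for all }\beta_0,\beta.\tag{5}$$
Since balance fails, $b=\sum_L\alpha(L)r(c_L)^2>0$. Choose $\psi$ with $\psi(\bar\theta'c_L)=-2v\,r(c_L)/b$ for every $L$.

*Step 2.* Take $h=g+\delta\psi$, $\theta_0=0$ and $\theta=\bar\theta+\delta e/|e|^2$. For small $\delta>0$, $h$ is strictly increasing with the same range as $g$, and system 1 is uniquely best.

The estimator $\hat\theta$ converges in probability to a limit $\beta(\delta)$, which is smooth in $\delta$ with $\beta(0)=\bar\theta$. Differentiate the limiting form of (1) at $\delta=0$, with $f=r$. By (5),
$$v\,\dot\beta(0)'e=v+\sum_L\alpha(L)r(c_L)\psi(\bar\theta'c_L)=-v.$$
Thus $\beta(\delta)'e=-\delta+O(\delta^2)<0$, and $\mathsf P(\mathrm{FS})\to1$. □

Two remarks follow. First, robustness to arbitrarily small smooth errors in the link already implies robustness to every increasing link. Second, under a link-proof allocation all the working models of Section 2.1 select the same system from the same data, apart from ties. The next result shows that balance also removes the inner optimization from the rate function, at every gap.

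**Proposition 1** (Exact rate function) Suppose that $\alpha$ is link-proof, the working model is correct, and system 1 is best. Then $T^{-1}\log\mathsf P(\mathrm{FS})\to-\rho(\alpha)$, where
$$\rho(\alpha)=\min_{e}\Big\{\sum_x\alpha(x)A(\kappa(x))-\sum_{L\parallel e}\alpha(L)A(\kappa(c_L))\Big\}.\tag{6}$$
The minimum is over $e=x_1-x_j$ with $x_j$ adjacent to $x_1$.

*Proof of Proposition 1.* By Lemma 1 and (2), FS is the union of the events $\{S_e\le0\}$. The limiting scaled cumulant function of $S_e$ is
$$\Gamma(\lambda)=\sum_x\alpha(x)\{A(\kappa(x)+\lambda\ell_e(x))-A(\kappa(x))\},$$
which is finite, smooth and strictly convex. At $\lambda=-\theta'e$, the first argument of $A$ equals $\kappa(c_L)$, so $\dot\Gamma(-\theta'e)=0$ by (3). The Gärtner–Ellis theorem (Dembo and Zeitouni 2009) gives $\{S_e\le0\}$ the rate $-\Gamma(-\theta'e)$, which is the expression in braces. □

**Theorem 2** (Equal allocation) Suppose that every system is a vertex of $P$, so that each can be uniquely best. Equal allocation on the systems is link-proof if and only if, in suitable affine coordinates, the features form one orbit of a finite group generated by orthogonal reflections.

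*Proof of Theorem 2.* Suppose that equal allocation is link-proof, and choose coordinates with $\bar x=0$ and $\Sigma=I$. By (4), the centroids for an edge vector $e$ lie in $e^\perp$. A line contains at most two vertices, and they have equal weights. Reflection in $e^\perp$ therefore permutes the vertices and exchanges the ends of the edge. These reflections permute a finite spanning set, so they generate a finite group. The group is transitive because the edge graph of $P$ is connected.

Conversely, let the features be such an orbit. Each closed chamber of the reflecting hyperplanes contains exactly one orbit point (Humphreys 1990, Section 1.12). If $\theta$ is interior to a chamber, any maximizer of $\theta'x_i$ lies in its closure, since otherwise a reflection would improve it. Ties for best thus occur only on reflecting hyperplanes. Hence every edge is normal to one of them, and symmetry gives (3). □

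Full two-level factorials, the subsets of a fixed size, and the permutations of a vector are all covered by Theorem 2. Unequal weights allow more. For example, the rhombic dodecahedron has vertices of degrees three and four, so it is not an affine image of an orbit. It is nevertheless balanced along its edges when each point $(\pm1,\pm1,\pm1)$ has twice the weight of each of its six vertices $(\pm2,0,0)$, $(0,\pm2,0)$, $(0,0,\pm2)$.

## 4 EXISTENCE OF LINK-PROOF ALLOCATIONS

Call a finite set of nonzero vectors *algebraic* if some invertible linear map sends each of them to a multiple of a vector with algebraic entries. We will show that this is exactly the condition for a balanced allocation to exist. The difficulty is to achieve exact balance, finite support and nonnegative weights together. We first construct exactly balanced signed weights with a very small negative part, and then remove that part.

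### 4.1 Lattice Preliminaries

Let $\Lambda$ be a full-rank lattice in a Euclidean space $E$ of dimension $N$. For each $e$ in a finite index set, fix a nonzero subspace $V_e$ spanned by lattice vectors, and a vector $u_e\in V_e$. Write $B(c,r)$ for the closed ball with center $c$ and radius $r$.

A *weight* is a finitely supported function $\mu$ on $\Lambda$, with norm $\|\mu\|=\sum|\mu(x)|$. The unit mass at $x$ is $\mathbf 1_x$. We say that $\mu$ is *centered at $c$ along $e$* if
$$\sum_{x\in L}\langle u_e,x-c\rangle\mu(x)=0\quad\text{for every coset }L\text{ of }V_e,$$
and *centered at $c$* if this holds for all $e$.

The transform $\hat\mu(\xi)=\sum\mu(x)\exp(\mathrm i\langle\xi,x\rangle)$ is a trigonometric polynomial on $\mathbb T=E/2\pi\Lambda^*$, where $\Lambda^*$ is the dual lattice. Let $\mathbb T_e$ be the subtorus that is the image of $V_e^\perp$. A weight sums to zero on every coset of $V_e$ exactly when its transform vanishes on $\mathbb T_e$. Centering along $e$ therefore means
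$$\partial_{u_e}\hat\mu=\mathrm i\langle u_e,c\rangle\hat\mu\quad\text{on }\mathbb T_e.\tag{7}$$
We use the following immediate facts.

- **(a)** Centering at $c$ is preserved by linear combinations and real parts of weights. Centers add under convolution. Dilation by a positive integer $t$ multiplies the center by $t$.
- **(b)** If $\mu$ sums to zero on every coset of $V_e$, then $\mu*\mu*\nu$ is centered at every point along $e$, for any $\nu$.

For $c=0$, (7) is a form of the quasi-invariance condition of Chalykh and Veselov (1990). Weights as in (b) are versions of the switching components of discrete tomography (Hajdu and Tijdeman 2001).

Fix finitely many points of $\mathbb T$. As in the theory of toric arrangements (De Concini and Procesi 2005), we work with the connected components of all intersections of the $\mathbb T_e$, including $\mathbb T$ itself. We call these components, together with the fixed points, *layers*. Each layer $Z$ is a translate of a subtorus, with normal space $V_Z\subset E$. The components of an intersection of two layers are layers.

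Fix $c$ and put $\gamma(\zeta)=\exp(\mathrm i\langle c,\zeta\rangle-|\zeta|^2)$. A trigonometric polynomial $F$ is *$m$-regular along $Z$* if
$$F(z+\zeta)=F(z)\gamma(\zeta)+O(|\zeta|^m)\qquad(z\in Z,\ \zeta\in V_Z).$$
If $F$ is 3-regular along every layer, it satisfies (7) for every $e$.

**Lemma 2** (Interpolation) There is an integer $M$ with the following property. For any $j$, if $F$ is $M$-regular along all layers of codimension greater than $j$, then some trigonometric polynomial is 3-regular along every layer and equals $F$ on all layers of codimension at least $j$.

*Proof of Lemma 2.* We show that, given $m$ and a large enough $M\ge m$, we can make $F$ $m$-regular along all layers of codimension at least $j$ without changing its values on them. Applying this for $j,j-1,\dots,0$, with the orders chosen backward from 3, proves the lemma.

Trigonometric polynomials form a Laurent polynomial ring. Let $I_Z$ be the ideal of those vanishing on $Z$.

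*Step 1.* Let $Z$ have codimension $j$, and fix $z_0\in Z$. Extend a basis $b_1,\dots,b_j$ of $\Lambda\cap V_Z$ to a basis of $\Lambda$. The functions $y_l(\xi)=\exp(\mathrm i\langle\xi-z_0,b_l\rangle)-1$ generate $I_Z$. The ideal $I_Z^m$ consists of the polynomials whose derivatives of order below $m$ vanish on $Z$.

We claim that some $J_Z$ equals $F$ on $Z$ and is $M$-regular along $Z$. By linearity, it suffices to treat $F=\exp(\mathrm i\langle\xi,x\rangle)$. The values $y_l(z+\zeta)$ do not depend on $z\in Z$, and they are local coordinates on the complexification of $V_Z$. Multiply $F$ by a polynomial in the $y_l$ that matches $\gamma(\zeta)\exp(-\mathrm i\langle\zeta,x\rangle)$ to order $M$. This gives $J_Z$.

*Step 2.* We show that $J_Z-F\in I_Y^M$ for every layer $Y\subsetneq Z$. Take $y\in Y$ and $\zeta\in V_Y$. Write $\zeta=\zeta_1+\zeta_2$, with $\zeta_2\in V_Z$ and $\zeta_1\in V_Y\cap V_Z^\perp$. Then $y+\zeta_1\in Z$. Up to errors $O(|\zeta|^M)$,
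$$J_Z(y+\zeta)=F(y+\zeta_1)\gamma(\zeta_2)=F(y)\gamma(\zeta_1)\gamma(\zeta_2)=F(y)\gamma(\zeta)=F(y+\zeta).$$

*Step 3.* Let $\mathfrak a=I_Z^m+\prod_{Z'}I_{Z'}^m$, where $Z'\ne Z$ ranges over layers of codimension at least $j$. The complex zero set of $I_Z$ is $Z+\mathrm iV_Z^\perp$. The zero set of $\mathfrak a$ is therefore a union, possibly empty, of complexified layers $Y\subsetneq Z$.

By the Nullstellensatz, every associated prime of $\mathfrak a$ contains some such $I_Y$. For large $M$, every primary component of $\mathfrak a$ thus contains some $I_Y^M$. Step 2 now gives $J_Z-F\in\mathfrak a$.

Choose $G_Z\in\prod_{Z'}I_{Z'}^m$ congruent to $J_Z-F$ modulo $I_Z^m$. The polynomial $F+\sum_ZG_Z$ is congruent to $J_Z$ modulo $I_Z^m$ for each $Z$ of codimension $j$. It is congruent to $F$ modulo $I_Y^m$ for each layer $Y$ of greater codimension. It therefore has the required properties. □

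**Lemma 3** (Nearly positive weights) Let $N\ge1$. There are $C,a>0$ such that, for all large $n$ and all $c\in E$, some real weight $\nu$ is centered at $c$, is supported in $B(c,Cn)$, and satisfies
$$\nu\ge-\exp(-an)\ \text{ on }\Lambda,\qquad \nu\ge n^{-N}\ \text{ on }\Lambda\cap B(c,\sqrt n).$$

*Proof of Lemma 3.* Lemma 2 with $j=N$ lets us prescribe any finitely many values of a polynomial that is 3-regular along every layer.

*Step 1.* Work first with center 0. Choose $F_0$ with $F_0(0)=1$, so that $F_0(\xi)=1-|\xi|^2+O(|\xi|^3)$. For each $z\ne0$, choose $F_z$ with $F_z(0)=0$ and $F_z(z)=1$. By compactness, for a suitable finite sum and a large $C_0$,
$$S=1-|F_0|^2+C_0\sum_z|F_z|^2$$
is positive away from 0 and has a positive definite Hessian at 0.

Put $F(\xi)=1-\varepsilon\{S(\xi)+S(-\xi)\}$ with $\varepsilon>0$ small. This polynomial is even, has real coefficients, and satisfies (7) with center 0. Moreover $F(0)=1$, and $0<F<1$ elsewhere.

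*Step 2.* Translating by a lattice vector, we may restrict $c$ to a bounded set. For each $c$, Lemma 2 and (a) provide a real weight $H$ of total mass 1 centered at $c$.

Its support and norm can be bounded uniformly. Indeed, the set of centers attainable with support in $B(0,l)$ and norm at most $l$ is closed, and these sets cover $E$ as $l$ ranges over the positive integers. By Baire's theorem, one of them contains a ball. Convolution with finitely many fixed weights then covers any bounded set of centers.

Define $\nu$ by $\hat\nu=F^n\hat H$. It has the required center and support.

*Step 3.* We use a standard saddle-point estimate. For small $\tau\in E$, put $\varphi(\tau)=\log F(-\mathrm i\tau)$ and $R_\tau(\xi)=F(\xi-\mathrm i\tau)/F(-\mathrm i\tau)$. Then $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla^2\varphi(0)$ is positive definite. Near $\xi=0$,
$$\log R_\tau(\xi)=\mathrm i\langle\nabla\varphi(\tau),\xi\rangle-\tfrac12\langle\xi,\nabla^2\varphi(\tau)\xi\rangle+O(|\xi|^3).$$
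Together with continuity away from 0, this gives $|R_\tau(\xi)|\le\exp(-a_0\operatorname{dist}(\xi,0)^2)$ on $\mathbb T$ for some $a_0>0$, uniformly for small $\tau$. Fourier inversion, with normalized Haar measure, gives
$$\nu(x)=\exp\{n\varphi(\tau)-\langle\tau,x\rangle\}\int_{\mathbb T}R_\tau(\xi)^n\hat H(\xi-\mathrm i\tau)\exp(-\mathrm i\langle\xi,x\rangle)\,d\xi.$$

Fix a small $b>0$. If $|x|\le bn$, choose $\tau$ with $\nabla\varphi(\tau)=x/n$. After rescaling $\xi$ by $\sqrt n$, the integral equals a positive constant times
$$n^{-N/2}\big\{\hat H(-\mathrm i\tau)\det(\nabla^2\varphi(\tau))^{-1/2}+o(1)\big\},$$
uniformly in $x$ and $c$. Since $\hat H(-\mathrm i\tau)\ge1/2$ for small $b$, we obtain $\nu(x)>0$. On $B(c,\sqrt n)$ we have $\tau=O(n^{-1/2})$, so the prefactor is bounded below and $\nu(x)\ge n^{-N}$.

If $|x|>bn$, take $\tau=\tau_1x/|x|$ with $\tau_1>0$ small and fixed. The integral is bounded, and the prefactor is at most $\exp(-b\tau_1n/2)$. □

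**Lemma 4** (Splitting a unit mass) For every $c\in E$, there are real weights $q_1,\dots,q_J$ with sum $\mathbf 1_0$ such that $q_l$ is centered at $lc$.

*Proof of Lemma 4.* Let $\mathcal A$ consist of the finite sums of transforms of weights centered at positive integer multiples of $c$. By (a), it is closed under linear combinations and products. We must show that $1\in\mathcal A$.

Suppose that $1-F\in\mathcal A$ and that $F$ vanishes on all layers of codimension greater than $j$. This holds for $F=1$ and $j=N$. Then $F^M$ is $M$-regular along those layers. Lemma 2 gives $G\in\mathcal A$ equal to $F^M$ on all layers of codimension at least $j$. Since $1-F^M\in\mathcal A$, the polynomial $F^M-G$ satisfies our supposition for $j-1$.

After the step $j=0$, the polynomial vanishes on $\mathbb T$, so $1\in\mathcal A$. Taking real parts of the weights finishes the proof. □

### 4.2 Removing the Negative Part

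Call a quantity *moderate in $r$* if it is at most $\exp((\log r)^C)$ for some $C$ and all large $r$. All constants below are uniform in the center $c$.

**Proposition 2** (Positive centered weights) There is a constant $C$ such that, for all large $r$ and all $c\in E$, some weight $\mu\ge0$ is centered at $c$, is supported in $B(c,Cr)$, is at least 1 on $\Lambda\cap B(c,r)$, and has norm moderate in $r$.

*Proof of Proposition 2.* We use induction on $N$. For $N=0$, take $\mathbf 1_0$.

*Step 1.* We claim that there is $\eta\in(0,1)$ with the following property. For each $x\in\Lambda$ with $s=|x-c|$ large, there is a real weight $\omega_x$, centered at $c$ and of norm moderate in $s$, such that
$$\operatorname{supp}\omega_x\subset B(c,2s),\qquad\omega_x(x)\ge1,\qquad\omega_x\ge0\text{ outside }B(c,(1-\eta)s).\tag{8}$$
By compactness of the unit sphere, it suffices to prove this when $(x-c)/s$ lies within some distance $\varepsilon$ of a fixed unit vector $p$, with $\varepsilon$ and all constants depending on $p$.

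Call $e$ *tangent* if $V_e\perp p$. Let $W\subset p^\perp$ be the sum of the tangent subspaces, and let $\Pi$ be orthogonal projection onto $W$. For each nontangent $e$, choose $a_e\in\Lambda\cap V_e$ with $\langle p,a_e\rangle<0$. Apply Lemma 4 to the lattice $\Lambda\cap W$, the tangent indices, and the center $-\Pi a_e$. With the resulting weights $q_l$, define
$$G_e=\mathbf 1_0-\sum_l\mathbf 1_{la_e}*q_l=\sum_l(\mathbf 1_0-\mathbf 1_{la_e})*q_l.$$
Since $a_e-\Pi a_e\perp W$, the first expression shows that $G_e$ is centered at 0 along every tangent index. The second shows that $G_e$ sums to zero on every coset of $V_e$.

Let $G$ be the convolution of $G_e*G_e$ over all nontangent $e$. Every point $y$ in the support of $G-\mathbf 1_0$ satisfies $\langle p,y\rangle<0$. We can therefore fix $\tau>0$ and $\eta\in(0,1/2)$ such that $|p+\tau y|\le1-2\eta$ for all these points. Let $G^{(s)}$ be the dilation of $G$ by $\lfloor\tau s\rfloor$.

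Because $\Pi p=0$, we have $|\Pi(c-x)|\le\varepsilon s$. Apply the induction hypothesis in $W$ with center $\Pi(c-x)$ and radius $\varepsilon s$, and translate the result by $x$. This gives a weight $\sigma\ge0$ of moderate norm, with $\sigma(x)\ge1$. It is supported in $B(x,(C_W+1)\varepsilon s)$, where $C_W$ is the constant for $W$, and it is centered at $c$ along the tangent indices.

Put $\omega_x=\sigma*G^{(s)}$. It is centered at $c$ along tangent indices by (a), and along the others by (b). The support of $\omega_x-\sigma$ lies within distance
$$(1-2\eta)s+(C_W+2)\varepsilon s+O(1)$$
of $c$. Taking $\varepsilon$ small proves (8).

*Step 2.* Let $n=\lceil r\rceil$, and take $\nu$ and $C$ from Lemma 3. Put $s_j=Cn(1-\eta)^j$. For each $j\ge0$ with $s_j>\sqrt n$, let shell $j$ consist of the lattice points with $s_{j+1}<|x-c|\le s_j$. There are $O(\log n)$ shells.

Let $Q=\sum_x\|\omega_x\|$, summed over all shells, and define
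$$\omega=\sum_j(Q+1)^j\sum_{x\in\text{shell }j}\omega_x.$$
Both $Q$ and $\|\omega\|$ are moderate in $n$.

Consider a point of shell $j$. By (8), the terms from shells $j$ and higher contribute at least $(Q+1)^j$ there. Earlier shells, if any, contribute at least $-Q(Q+1)^{j-1}$. Hence $\omega\ge1$ on every shell. Also, $\omega\ge0$ outside $B(c,Cn)$.

*Step 3.* Set $\mu=2\omega+Q'\nu$, where $Q'=n^N(2\|\omega\|+1)$. This weight is centered at $c$, is supported in $B(c,2Cn)$, and has moderate norm.

On $B(c,\sqrt n)$, we have $\mu\ge-2\|\omega\|+Q'n^{-N}=1$. On the rest of $B(c,Cn)$, we have $\mu\ge2-Q'\exp(-an)\ge1$, because $Q'$ is moderate. Outside $B(c,Cn)$, we have $\mu=2\omega\ge0$. □

### 4.3 The Arithmetic Criterion

**Theorem 3** (Existence) Let $\mathcal D$ be a finite set of nonzero vectors spanning $\mathbb R^d$. An allocation balanced along every $e\in\mathcal D$ exists if and only if $\mathcal D$ is algebraic. It can then be supported in any prescribed nonempty open set. In particular, a link-proof allocation exists if and only if $\mathcal E$ is algebraic, and in that case one exists inside $P$.

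*Proof of Theorem 3. Step 1 (Sufficiency).* After a linear map and rescaling, we may assume that $\mathcal D\subset K^d$ for a number field $K\subset\mathbb R$. Use the real and complex embeddings of $K$ to embed $K^d$ in $E=(\mathbb R^d)^{r_1}\times(\mathbb C^d)^{r_2}$, with the inclusion $K\subset\mathbb R$ first. The vectors whose entries are algebraic integers form a full-rank lattice $\Lambda$ in $E$.

Let $V_e$ be the real span of the image of $Ke$. It is the product of the real or complex lines spanned by the conjugates of $e$, so it contains $u_e=(e,0,\dots,0)$. For a lattice point $x$, we have $\langle u_e,x\rangle=e'x$. Two lattice points share a coset of $V_e$ exactly when, as points of $\mathbb R^d$, they share a line parallel to $e$.

Proposition 2 with $c=0$ therefore gives nonnegative weights on a finite subset of $K^d$ that satisfy (3) with $\ell_e(x)=e'x/|e|^2$. For large $r$, their support contains 0 and the coordinate vectors. Normalizing gives an allocation. Shrinking and translating it preserves balance.

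*Step 2 (Necessity).* Let $\alpha$ be balanced along $\mathcal D$. Choose coordinates in which $\mathcal D$ contains the coordinate vectors, and write its other members as the columns of a matrix. Join a row to a column whenever the corresponding entry is nonzero. By rescaling coordinates and vectors, we may make the entries on a spanning forest of this bipartite graph equal to 1.

Suppose that some entry is transcendental. Then there is a derivation $D:\mathbb R\to\mathbb R$ that does not vanish on it. Here a derivation is an additive map with $D(ab)=aD(b)+bD(a)$. One is obtained by differentiating with respect to one member of a transcendence basis and extending to algebraic elements.

Apply $D$ coordinatewise to $x=c_L+\ell_e(x)e$:
$$Dx=Dc_L+D(\ell_e(x))\,e+\ell_e(x)\,De.$$
Multiply by $\alpha(x)\ell_e(x)$ and sum over $x$. The terms $Dc_L$ disappear by (3). Using (4), we obtain
$$Me-De\in\mathbb Re,\qquad M=\sum_x\alpha(x)(Dx)(x-\bar x)'\Sigma^{-1}.$$
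The matrix $M$ does not depend on $e$. Taking $e$ to be each coordinate vector shows that $M=\operatorname{diag}(m_1,\dots,m_d)$.

Every other $e$ therefore satisfies $De_j=(m_j-\lambda_e)e_j$ for some $\lambda_e$. Entries equal to 1 give $m_j=\lambda_e$ along the spanning forest, and hence whenever $e_j\ne0$. So $D$ vanishes on every entry, a contradiction.

The last assertion follows from Theorem 1. □

We add three remarks. First, suppose that the features have algebraic entries, and take $\mathcal D$ to be all their pairwise differences. By Lemma 1, one finite allocation then recovers the order of every pair of systems with distinct means, for all links, parameters and working models.

Second, for rational features such an allocation can be found by linear programming. Impose (3), with $\ell_e(x)=e'x/|e|^2$, on larger and larger boxes in $\mathbb Z^d$, and require weight at least 1 at 0 and at the coordinate vectors. Proposition 2 shows that this search terminates.

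Third, an arithmetic obstruction also appears in geometric tomography, where four directions with transcendental cross-ratio determine a planar convex body from its X-rays (Gardner and Gritzmann 1997). In our problem, every algebraic configuration is also attainable.

## 5 NUMERICAL EXAMPLES

The following calculations are exact. Each uses normal samples with unit variance and the identity as working link.

### 5.1 A Configuration of Ahn and Shin

Configuration $\Xi_1$ of Ahn and Shin (2020) has features
$$(2,2,2),\ (2,2,1),\ (2,1,1),\ (1,1,2),\ (3,1,0),\ (1,0,1)$$
and means $y=(0.70,0.60,0.55,0.55,0.55,0.40)$. Under equal allocation, the fitted gap between systems 1 and 2 tends to
$$(17y_1-23y_2+4y_3+7y_4+y_5-6y_6)/23.$$
An increasing link can move each mean by $0.04$, to $(0.66,0.64,0.51,0.51,0.51,0.44)$. The limit is then $-0.02/23$, so $\mathsf P(\mathrm{FS})\to1$.

### 5.2 Four Systems

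Take the features $(1,1)$, $(0,1)$, $(2,0)$, $(0,-1)$, with $\theta_0=0$, $\theta=(\delta,1)$ and $0<\delta\le0.1$.

An unbiased linear estimator $\sum b_i\bar Y(x_i)$ of the first slope satisfies $b_3-b_2-b_4=1$. Its variance, multiplied by $T$, is therefore $\sum b_i^2/\alpha_i\ge(\sum|b_i|)^2\ge1$. Equality holds only for $\alpha=(0,\frac14,\frac12,\frac14)$. At this allocation, the three pairwise rates are $\delta^2/2$, $(1-\delta)^2/6$ and $(2+\delta)^2/18$, and the first is smallest. It is thus the rate-optimal allocation, which here coincides with the Euclidean allocation of Ahn and Shin.

Now let $h(z)=z+3\delta z^2$ on $[-1,2]$. The fitted gap tends to
$$\tfrac14\{2h(2\delta)-h(1)-h(-1)\}=-\delta/2+6\delta^3<0.$$
The link error that the optimal allocation can tolerate therefore vanishes with the gap. This is compatible with the experiments of Ahn and Shin, which shrink all slopes together and so make a smooth link nearly affine over the systems.

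For these four systems, equal weights on $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ are link-proof. These points form an affinely regular hexagon, and each edge of $P$ is parallel to one of its sides or diagonals.

If the third system is moved to $(t,0)$ with $t>1$, the four edge directions have cross-ratio $t/(1-t)$. A link-proof allocation thus exists exactly when $t$ is algebraic. There is one for $t=22/7$ and for $t=\sqrt[3]{31}$, and none for $t=\pi$.

### 5.3 Two-Level Factorials

Let the systems be $\{-1,1\}^d$, with $\theta=(\delta/2)(1,\dots,1)$ and a correct model. An orthogonal fraction from a Sylvester–Hadamard matrix samples at most $2d$ systems and has rate $\delta^2/8$.

Suppose instead that $\alpha$ is link-proof and supported on $m$ of the systems, and let $X\sim\alpha$. The variance of a $\pm1$ variable is at most its entropy $H$ in bits. By (6) and the chain rule for entropy,
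$$\rho(\alpha)=\frac{\delta^2}8\min_j\mathsf E\operatorname{Var}(X_j\mid X_{-j})\le\frac{\delta^2}{8d}\sum_jH(X_j\mid X_{-j})\le\frac{\delta^2}8\cdot\frac{\log_2m}{d}.$$
Such an allocation must sample exponentially many systems to retain a fixed fraction of the orthogonal rate.

## 6 CONCLUDING REMARKS

We have characterized the allocations under which maximum likelihood selects the best system whatever the true link. A finite allocation of this kind exists exactly when the edge directions of the feature polytope are algebraic. For finitely many algebraic comparisons, a finite design can therefore replace the elliptical symmetry assumed in regression under link violation.

Our results concern static allocations and canonical working models. The construction gives no useful bound on the number of sampling points or on efficiency, and Section 5.3 shows that these two goals can conflict. Finding the best rate (6) among link-proof allocations of a given size remains open.

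## REFERENCES

Ahn, D., and D. Shin. 2020. "Ordinal Optimization with Generalized Linear Model". In *Proceedings of the 2020 Winter Simulation Conference*, 3008–3019. Piscataway, New Jersey: IEEE.

Ahn, D., D. Shin, and A. Zeevi. 2025. "Feature Misspecification in Sequential Learning Problems". *Management Science*. https://doi.org/10.1287/mnsc.2022.00328.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky. 2022. "When Is TSLS Actually LATE?". NBER Working Paper 29709.

Chalykh, O. A., and A. P. Veselov. 1990. "Commutative Rings of Partial Differential Operators and Lie Algebras". *Communications in Mathematical Physics* 126(3):597–611.

Cook, R. D., and C. J. Nachtsheim. 1994. "Reweighting to Achieve Elliptically Contoured Covariates in Regression". *Journal of the American Statistical Association* 89(426):592–599.

De Concini, C., and C. Procesi. 2005. "On the Geometry of Toric Arrangements". *Transformation Groups* 10:387–422.

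Dembo, A., and O. Zeitouni. 2009. *Large Deviations Techniques and Applications*. Berlin: Springer.

Eaton, M. L. 1986. "A Characterization of Spherical Distributions". *Journal of Multivariate Analysis* 20(2):272–276.

Gardner, R. J., and P. Gritzmann. 1997. "Discrete Tomography: Determination of Finite Sets by X-Rays". *Transactions of the American Mathematical Society* 349(6):2271–2295.

Hajdu, L., and R. Tijdeman. 2001. "Algebraic Aspects of Discrete Tomography". *Journal für die reine und angewandte Mathematik* 534:119–128.

Humphreys, J. E. 1990. *Reflection Groups and Coxeter Groups*. Cambridge: Cambridge University Press.

Kang, Y., M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, and Y. Li. 2026. "Single Index Bandits: Generalized Linear Contextual Bandits with Unknown Reward Functions". In *International Conference on Learning Representations*. arXiv:2506.12751.

Kazerouni, A., and L. M. Wein. 2019. "Best Arm Identification in Generalized Linear Bandits". arXiv:1905.08224.

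Li, K.-C., and N. Duan. 1989. "Regression Analysis under Link Violation". *The Annals of Statistics* 17(3):1009–1052.

Magdon-Ismail, M., and J. Sill. 2008. "A Linear Fit Gets the Correct Monotonicity Directions". *Machine Learning* 70(1):21–43.

Zhao, G. 2026. "Stochastic Operator Algebras: Intrinsic Cumulant Geometry". arXiv:2606.29292.
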